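# Minimax exact constant in sup-norm for random design regression under local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Hölder function of any smoothness β > 0 is observed with Gaussian noise at random points of [0,1], whose density is known, continuous and positive. Each observation is released through an ε-locally differentially private channel, with ε bounded and nε² → ∞. We characterize the exact constant of the minimax sup-norm risk over all sequentially interactive procedures, and we attain it with two rounds. The constant is given by a max–min problem for the Fisher information. As ε → 0, it involves the design only through its minimum, and it is strictly larger than the constant given by the hardest pair of functions. For β ≤ 1 and ε ≥ 5, two designs with the same minimum can have different constants.

**Key Words:** nonparametric regression, minimax exact constant, uniform norm, local differential privacy.

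**AMS subject classification:** 62G08, 62G20, 68P27

## 1 Introduction

Suppose that $n$ individuals hold independent pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\sigma\xi_i,\qquad i=1,\dots,n. \tag{1}$$
Here $\xi_i$ is standard Gaussian and independent of $X_i$, and $X_i$ has a continuous density $\mu$ on $[0,1]$ with minimum $\mu_0>0$. Write $\beta=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. For $g:\mathbb R\to\mathbb R$, put
$$[g]=\sup_{x\ne y}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^\alpha},\qquad \|g\|_\infty=\sup_{[0,1]}|g|.$$
The unknown $f$ lies in $\Sigma_Q(\beta,L)=\{f:[f]\le L,\ \|f\|_\infty\le Q\}$. The positive constants $\beta,L,Q,\sigma$ and the density $\mu$ are known.

The statistician does not see the pairs. An *$\varepsilon$-channel* is a Markov kernel $K$ from $[0,1]\times\mathbb R$ to a standard Borel space such that $K(\cdot|x,y)\le e^\varepsilon K(\cdot|x',y')$ for all $(x,y)$ and $(x',y')$. Individual $i$ publishes the output $Z_i$ of an $\varepsilon$-channel applied to $(X_i,Y_i)$, and this channel may depend on $Z_1,\dots,Z_{i-1}$. This is sequentially interactive local differential privacy (Duchi, Jordan and Wainwright (2018)). We allow $\varepsilon=\varepsilon_n$ to vary, subject to
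$$0<\varepsilon\le\varepsilon_0,\qquad n\varepsilon^2\to\infty, \tag{2}$$
where $\varepsilon_0$ is any fixed number.

A *procedure* consists of the channels and of an estimator $\theta_n$ based on $Z_1,\dots,Z_n$. Its risk is
$$R_n(\theta_n)=\sup_{f\in\Sigma_Q(\beta,L)}\mathbb E_f\,w\big(\|\theta_n-f\|_\infty/r_n\big).$$
The loss $w$ is continuous and non-decreasing, with $w(0)=0$ and $w(u)\le w_0(1+u^p)$ for some $w_0,p>0$. We look for the normalization $r_n$, constant included, for which the smallest risk tends to $w(1)$.

Without privacy, the exact constant was found by Korostelev (1993) for equidistant design and $\beta\le1$, and by Donoho (1994) in white noise for all $\beta$. Bertin (2004) treated model (1) for $\beta\le1$, and Gaïffas (2007) obtained a spatially dependent version for all $\beta$. Two principles emerge from these works. First, the constant is determined by the pair of functions that is hardest to test. Second, as Bertin showed, the design matters only through $\mu_0$.

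Under local privacy, nonparametric theory has dealt with consistency and rates. See Duchi, Jordan and Wainwright (2018) and Butucea et al. (2020) for densities, and Berrett, Györfi and Walk (2021) for regression. Bassily and Smith (2015) found the sup-norm rate for histograms. Rohde and Steinberger (2020) showed that the hardest pair, measured in total variation, gives the rate for linear functionals. Exact constants are known in finite-dimensional models. Ye and Barg (2019) obtained them for discrete distributions, and Steinberger (2024) for regular parametric models, by maximizing the Fisher information over channels. Kalinin and Steinberger (2025) solved this maximization for a Gaussian mean and small $\varepsilon$. We know of no earlier exact constant for locally private estimation of a whole function over a smoothness class. The new difficulty is that one channel has to be informative about all locations at once.

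Section 2 gives the exact constant and a two-round procedure that attains it (Theorem 1). It then shows that both principles above fail under privacy: the first as $\varepsilon\to0$, for every $\beta$ (Theorem 2), and the second for $\beta\le1$ and $\varepsilon\ge5$ (Theorem 3). Section 3 contains the proofs, and the Appendix contains some facts on Hölder functions.

## 2 The main result and the estimator

After dividing by $\sigma$, we may take $\sigma=1$ in all constructions and proofs. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $\kappa=e^\varepsilon-1$ and $\tau=\tanh(\varepsilon/2)$.

**The constant.** An $\varepsilon$-channel $K$ has positive densities $q(z|x,y)$ with respect to some measure $\nu$. They can be chosen so that $q(z|x,y)\le e^\varepsilon q(z|x',y')$ everywhere. Define
$$\bar q(z)=\iint q(z|x,y)\mu(x)\varphi(y)\,dx\,dy,\qquad \ell_z(x,y)=\frac{q(z|x,y)}{\bar q(z)},\qquad \psi_z(x)=\int\ell_z(x,y)\,y\varphi(y)\,dy.$$
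The score and the Fisher information at $f=0$ in the direction $g$ are
$$S_g(z)=\int_0^1g\,\psi_z\,\mu,\qquad I_K(g)=\int S_g^2\,\bar q\,d\nu .$$
If an $\varepsilon$-channel is drawn at random and its index is published, the result is an $\varepsilon$-channel whose information is the average information. Set
$$\mathcal G_h=\{g:\ [g]\le h^{-\beta},\ g=0\text{ outside }[0,1],\ \|g\|_\infty\ge1\},$$
$$\Gamma_h(\varepsilon)=h^{-2}\sup_K\inf_{g\in\mathcal G_h}I_K(g), \tag{3}$$
where $K$ runs over all $\varepsilon$-channels. By homogeneity, the infimum may be restricted to $\|g\|_\infty=1$.

**Proposition 1.** *The limit $\Gamma(\varepsilon)=\lim_{h\to0}\Gamma_h(\varepsilon)$ exists. On $(0,\varepsilon_0]$, the ratio $\Gamma(\varepsilon)/\varepsilon^2$ is bounded away from $0$ and $\infty$, and $\Gamma_h(\varepsilon)/\Gamma(\varepsilon)\to1$ uniformly.*

The number $\Gamma=\Gamma(\varepsilon)$ depends only on $\varepsilon$, $\beta$ and $\mu$. Our normalization is
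$$r_n=L^{\frac1{\beta+1}}\left(\frac{\sigma^2\log(n\varepsilon^2)}{(\beta+1)\,n\,\Gamma(\varepsilon)}\right)^{\frac{\beta}{2\beta+2}}. \tag{4}$$

**The estimator.** Fix $0<\eta<1/2$, and put $r=r_n$ and $h=(r/L)^{1/\beta}$. The construction uses constants $\delta,u_0,H,A,\delta'$, which are chosen in Subsection 3.1. Let $\mathcal D$ be a countable $\|\cdot\|_\infty$-dense subset of $\Sigma_Q(\beta,L)$.

*First round.* Divide $[0,1]$ into $\lceil1/(\delta h)\rceil$ equal intervals $J_j$. Each of the first $n_1=\lceil\eta n\rceil$ individuals draws and publishes independent uniform signs $s_{ij}$. If $X_i\in J_j$, individual $i$ also publishes a sign $b_i$ with mean $\tau s_{ij}\operatorname{sign}(Y_i)$. This is an $\varepsilon$-channel, because $(1+\tau)/(1-\tau)=e^\varepsilon$. Put
$$T_j=\frac1{\tau n_1}\sum_{i\le n_1}s_{ij}b_i,\qquad t_j(f)=\mathbb E_fT_j=\int_{J_j}(2\Phi(f)-1)\,\mu .$$
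The pilot estimator $\tilde f$ is the first element of $\mathcal D$ with $\max_j|T_j-t_j(\tilde f)|\le u_0hr$. If there is none, $\tilde f=0$.

*Second round.* For a channel $K$ and a length $d$, the *scrambled channel* $K^d$ acts as follows. It cuts $\mathbb R$ into pieces of length $d$ along a uniformly shifted grid, and gives the pieces independent uniform signs. Let $P(x)$ be the piece containing $x$ and $\zeta(x)$ its sign. The channel publishes the grid, the signs, and the output $z$ of $K$ at $(x,\zeta(x)y)$.

For large $n$, Proposition 1 provides an $\varepsilon$-channel $K$ such that
$$I_K(g)\ge(1-\eta)^3\,\Gamma h^2\quad\text{for all }g\in\mathcal G_{(1-\eta)h}. \tag{5}$$
Each remaining individual applies $K^{Ah}$ to $(X_i,Y_i-\tilde f(X_i))$.

*Final estimator.* For $a\in[0,1]$, define the bilinear form
$$I_a(g,g')=\mathbb E\int S_{g1_{P(a)}}\,S_{g'1_{P(a)}}\,\bar q\,d\nu,$$
where the scores are those of $K$ and the expectation is over the grid. Let $\mathcal A$ be a set of $O(1/h)$ points of $[Ah,1-Ah]$ that is $\delta'h$-dense in this interval. For $a\in\mathcal A$, let
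$$\mathcal C_a=\{g:\ [g]\le h^{-\beta},\ g(a)=1,\ |g|\le H\text{ on }[a-Ah,a+Ah]\}.$$
Restricted to $[a-Ah,a+Ah]$, this set is convex and compact. Let $g_a$ minimize $I_a(g,g)$ over $\mathcal C_a$, and let $v_a$ be the minimum. Put $\Lambda_a(g)=I_a(g_a,g)/v_a$, and let $T'_a$ be the second-round average of
$$\Xi_a=\zeta(a)\,S_{g_a1_{P(a)}}(z)/v_a .$$
Let $\mathcal F$ be the set of $f'\in\mathcal D$ such that
$$\begin{aligned}
&\|f'-\tilde f\|_\infty\le Hr,\\
&|T'_a-\Lambda_a(f'-\tilde f)|\le(1-\eta)^{-3}r&&\text{for all }a\in\mathcal A,\\
&|T_j-t_j(f')|\le\delta^2hr&&\text{for all }J_j\text{ meeting }[0,Ah]\cup[1-Ah,1].
\end{aligned} \tag{6}$$
We set $\theta_n^*(x)=\frac12\big(\sup_{\mathcal F}f'(x)+\inf_{\mathcal F}f'(x)\big)$, and $\theta_n^*=\tilde f$ if $\mathcal F$ is empty.

**Theorem 1.** *Under the assumptions of Section 1, for every $\beta>0$ and with $r_n$ given by (4),*
$$\lim_{n\to\infty}\inf R_n(\theta_n)=w(1),$$
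*where the infimum is over all sequentially interactive procedures. The two-round procedure $\theta_n^*$ attains this limit if $\eta$ tends to $0$ slowly enough.*

Since $w$ is continuous, it suffices to prove, for each fixed $\eta$, that
$$\limsup_{n\to\infty}R_n(\theta_n^*)\le w\big((1-\eta)^{-3}+\eta\big), \tag{7}$$
$$\liminf_{n\to\infty}\inf R_n(\theta_n)\ge w(1-\eta). \tag{8}$$

For small $\varepsilon$, the channels can be eliminated from (3). Let $\mathcal G$ be the set of compactly supported $g$ with $[g]\le1$ and $g(0)=1$. Define
$$N(g)=\lim_{T\to\infty}\frac1T\sup_{|s|\le1}\int_0^T\Big(\int s(a+t)g(t)\,dt\Big)^2da,$$
where the supremum is over measurable functions $s$ and the limit exists by subadditivity. Put
$$V_\beta=\inf_{g\in\mathcal G}N(g),\qquad W_\beta=\inf_{g\in\mathcal G}\|g\|_1^2 .$$

**Theorem 2.** *(i) For all $\beta,\varepsilon>0$,*
$$\frac2\pi\tanh^2(\varepsilon/2)\,\mu_0^2V_\beta\ \le\ \Gamma(\varepsilon)\ \le\ \frac{(e^\varepsilon-1)^2}{2\pi}\,\mu_0^2V_\beta .$$
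*Hence, if $\varepsilon\to0$ and $n\varepsilon^2\to\infty$,*
$$r_n\sim L^{\frac1{\beta+1}}\left(\frac{2\pi\sigma^2}{(\beta+1)V_\beta\,\mu_0^2}\cdot\frac{\log(n\varepsilon^2)}{n\varepsilon^2}\right)^{\frac\beta{2\beta+2}}.$$
*(ii) For every $\beta>0$, we have $0<V_\beta<W_\beta$. For $\beta\le1$, we have $W_\beta=(2\beta/(\beta+1))^2$ and $V_\beta\ge\frac9{16}W_\beta$.*

**Theorem 3.** *There are two smooth design densities, both with minimum $1/2$, whose values of $\Gamma(\varepsilon)$ differ for every $0<\beta\le1$ and every $\varepsilon\ge5$.*

**Remarks:**

(i) The hardest pair corresponds to exchanging the supremum and the infimum in (3). For a single $g$, we have $\sup_KI_K(g)\sim\varepsilon^2(\int|g|\mu)^2/(2\pi)$ as $\varepsilon\to0$. The upper bound is (9) below, and it is attained asymptotically by a sign with mean $\tau\operatorname{sign}(g(x)y)$. The exchange therefore replaces $V_\beta$ by $W_\beta$, and by Theorem 2 no procedure attains the resulting constant.

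(ii) In Bertin (2004), the effective sample size is $n\mu_0$. Here it is proportional to $n\varepsilon^2\mu_0^2$ as $\varepsilon\to0$. In both cases the constant is free of $Q$.

(iii) Hashing with random signs is a standard device for private histograms (Bassily and Smith (2015)). Centering a second round at a pilot estimator is used by Steinberger (2024) and Kalinin and Steinberger (2025). The use of the minimizer $g_a$ follows the optimal recovery argument of Donoho (1994).

(iv) We have no closed form for $\Gamma$ or $V_\beta$. For $\beta\le1$ and $\varepsilon\to0$, Theorem 2 gives the constant explicitly up to a factor $(4/3)^{\beta/(\beta+1)}<1.16$. We do not treat unknown $\mu$ or $\beta$, or protocols in which an individual answers several times. We also do not determine the best constant for one-round procedures.

## 3 Proofs

Constants denoted by $C$ depend only on $\beta,L,Q,\mu,\varepsilon_0$. Constants denoted by $D$ may also depend on $\eta$ and $w$. All $o(1)$ terms are uniform in $f$ and in the channels.

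Let $b_z=\inf\ell_z$. Then $b_z\le1$, $0\le\ell_z-b_z\le\kappa b_z$ and $|\ell_z-1|\le\kappa$. Since $\int y\varphi=0$,
$$|\psi_z|\le\frac{\kappa b_z}{\sqrt{2\pi}},\qquad |S_g|\le\frac\kappa{\sqrt{2\pi}}\int|g|\mu . \tag{9}$$
When the regression function is $g$, the output has density $\bar q\,(1+\rho_g)$, where
$$\rho_g(z)=\iint\ell_z(x,y)\big(\varphi(y-g(x))-\varphi(y)\big)\mu(x)\,dx\,dy.$$
The map $g\mapsto\rho_g$ is additive over functions with disjoint supports. Replacing $\ell_z$ by $\ell_z-1$ and using Taylor's formula gives
$$|\rho_g-S_g|\le\kappa\int g^2\mu . \tag{10}$$

### 3.1 Proof of inequality (7)

We need two lemmas. The first is proved in the Appendix and the second in Subsection 3.3.

**Lemma 1.** *(a) If each of $2m+1$ adjacent intervals of length $d$ contains a point where $|g|\le t$, then $|g|\le C(t+[g]d^\beta)$ on their union.*

*(b) Let $H\ge1$, $[g]\le1$, and $|g|\le H$ on an interval of length at least $1$. On that interval, $|g^{(i)}|\le CH$ for $i\le m$, and $|g(x)-g(y)|\le CH|x-y|^{\min(\beta,1)}$.*

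*(c) Let $\chi:\mathbb R\to[0,1]$ be smooth with support in $(-1,1)$. If $A,H\ge1$, $[g]\le1$ and $|g|\le H$ on $[-A,A]$, then $[\chi(\cdot/A)g]\le1+C_\chi HA^{-\alpha}$.*

**Lemma 2.** *For $0<\eta<1/2$ and $H\ge1$, the following holds for all $A\ge A_0(\eta,H)$. For every $h>0$ and $a\in[0,1]$, there is a function $\chi_a:\mathbb R\to[0,1]$, vanishing outside $[a-Ah,a+Ah]$ and with $\chi_a(a)=1$, such that for every channel $K$ and every $g\in\mathcal C_a$,*
$$[\chi_ag]\le((1-\eta)h)^{-\beta},\qquad I_{K^{Ah}}(g)\ge I_a(g,g)\ge(1-\eta)I_K(\chi_ag).$$

Put $\lambda_n=\log(n\varepsilon^2)/(2\beta+2)$. By (4) and Proposition 1,
$$\tfrac12nr^2h^2\Gamma=\lambda_n\sim\log(1/h),\qquad n\varepsilon^2r^2h^2\asymp\lambda_n . \tag{11}$$

*The first round.* Hoeffding's inequality and (11) give
$$\mathbb P_f\big(|T_j-t_j(f)|\ge uhr\big)\le2\exp(-\eta u^2\lambda_n/C). \tag{12}$$
Suppose that $f',f''\in\Sigma_Q(\beta,L)$ satisfy $|t_j(f')-t_j(f'')|\le2uhr$ on at least $2m+1$ consecutive intervals $J_j$. Since $\Phi'\ge\varphi(Q)$ on $[-Q,Q]$, the mean value theorem gives a point in each of these intervals where $|f'-f''|\le Cur/\delta$. By Lemma 1(a),
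$$|f'-f''|\le C_1r\,(u/\delta+\delta^\beta)\quad\text{on their union}. \tag{13}$$

We now choose the constants, in the following order.

- Take $\delta\le1$ with $C_1(\delta+\delta^\beta)\le2$.
- Using (12), take $u_0$ so large that $\Omega=\{\max_j|T_j-t_j(f)|<u_0hr\}$ has probability $1-o(r^p)$.
- Put $H=1+C_1(u_0/\delta+\delta^\beta)$, so that $\|f-\tilde f\|_\infty<Hr$ on $\Omega$.
- Take $A\ge\max(A_0(\eta,H),2m+1)$.
- Take $\delta'$ with $CH\delta'^{\min(\beta,1)}\le\eta$, where $C$ is the constant of Lemma 1(b).

*The second round.* For $a\in\mathcal A$, the function $\chi_ag_a$ belongs to $\mathcal G_{(1-\eta)h}$. Hence Lemma 2, (5) and (9) give
$$(1-\eta)^4\Gamma h^2\le v_a\le D\varepsilon^2h^2,\qquad|\Xi_a|\le D/(\varepsilon h).$$
The first-order condition at the minimizer $g_a$ reads
$$\Lambda_a(g)\ge1\quad\text{for all }g\in\mathcal C_a. \tag{14}$$

Condition on a first round in $\Omega$, and put $\Delta=f-\tilde f$. Given the grid and the signs, $z$ has density
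$$\bar q\Big(1+\sum_P\rho_{\zeta\Delta1_P}\Big).$$
When we multiply by $\zeta(a)$ and average over the signs, only the term $P=P(a)$ remains. By (9) and (10),
$$|\mathbb E\,\Xi_a-\Lambda_a(\Delta)|\le Dr^2,\qquad\mathbb E\,\Xi_a^2\le(1+Dr)/v_a .$$
As $rv_a\sup|\Xi_a|\to0$, Bernstein's inequality gives
$$\begin{aligned}
\mathbb P\big(|T'_a-\Lambda_a(\Delta)|\ge(1-\eta)^{-3}r\big)
&\le2\exp\Big(-\frac{(n-n_1)r^2v_a}{2(1-\eta)^6}(1-o(1))\Big)\\
&\le2\exp\Big(-\frac{1-o(1)}{1-\eta}\,\lambda_n\Big).
\end{aligned}$$
By (11), the sum of these bounds over $a\in\mathcal A$ tends to $0$. The last line of (6) involves a bounded number of intervals, and (12) applies to each of them. Thus, with probability tending to one, $f$ satisfies all the inequalities (6) strictly. In that case it lies in the closure of $\mathcal F$.

*The diameter of $\mathcal F$.* Let $f',f''\in\mathcal F$ and $g=(f'-f'')/(2r)$. Then $[g]\le h^{-\beta}$, $\|g\|_\infty\le H$, and $|\Lambda_a(g)|\le(1-\eta)^{-3}$ for $a\in\mathcal A$.

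If $|g(a)|\ge1$, then $g/g(a)\in\mathcal C_a$, and (14) gives $|g(a)|\le(1-\eta)^{-3}$. By Lemma 1(b), it follows that $|g|\le(1-\eta)^{-3}+\eta$ on $[Ah,1-Ah]$. On the two remaining intervals, (13) with $u=\delta^2$ gives $|g|\le1$.

Consequently $\|\theta_n^*-f\|_\infty\le((1-\eta)^{-3}+\eta)r$ with probability tending to one. The error is at most $2Hr$ on $\Omega$, and it is always at most $2Q$. Since $\mathbb P_f(\Omega^c)=o(r^p)$, inequality (7) follows. □

### 3.2 Proof of inequality (8)

#### 3.2.1 Preliminaries

Definition (3) says that every channel is weak in some direction. We need it to be weak at a positive proportion of all locations.

Given $R$ and $h$, let $M=\lfloor1/(Rh)\rfloor$ and consider the blocks $B_j=[(j-1)Rh,jRh]$, $1\le j\le M$. Say that $K$ *$\gamma$-covers* $B_j$ if $I_K(g)\ge\gamma h^2$ for every $g\in\mathcal G_h$ that vanishes outside $B_j$.

**Lemma 3.** *For every $\eta'>0$, there are $R\ge1$, $c\in(0,1)$ and $h_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, $h\le h_0$ and $\gamma>0$. If some $\varepsilon$-channel $\gamma$-covers at least $(1-c)M$ blocks, then $\Gamma_{h'}(\varepsilon)\ge\gamma-\eta'\varepsilon^2$ for all $h'\le h^2$.*

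The proof is in Subsection 3.3. In the rest of the present subsection, $r=(1-\eta)r_n$ and $h=(r/L)^{1/\beta}$. Apply Lemma 3 with $\eta'$ so small that $\eta'\varepsilon^2<\eta\Gamma/2$ for all $\varepsilon\le\varepsilon_0$. We have
$$\tfrac12nr^2h^2\Gamma\le(1-\eta)^2\lambda_n,\qquad\log M\sim\lambda_n . \tag{15}$$
Letting $h'\to0$ in the lemma shows that every $\varepsilon$-channel leaves more than $cM$ blocks that are not $(1+\eta/2)\Gamma$-covered.

The functions $g$ supported in $[0,R]$ with $[g]\le1$ and $\sup|g|=1$ form a compact set for the uniform norm. Take a finite net $\mathcal N=-\mathcal N$ in this set, and write $g_j(x)=g(x/h-(j-1)R)$. By (9) and Proposition 1, a sufficiently fine net, independent of $n$, has the following property:
$$\text{for every $\varepsilon$-channel $K$,}\quad \min_{g\in\mathcal N}I_K(g_j)\le(1+\eta)\Gamma h^2\ \text{ for more than $cM$ indices } j. \tag{16}$$

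Put $d=\lceil2^{1/\alpha}\rceil+1$. Let $\Theta_k$ be the set of sums of $k$ bumps $rg_j$, with shapes in $\mathcal N$ and with indices at mutual distance at least $d$. The $m$-th derivative of each bump is bounded by $L(Rh)^\alpha$, and occupied blocks are at least $2^{1/\alpha}Rh$ apart. As in the appendix of Bertin (2004), it follows that $\Theta_k\subset\Sigma_Q(\beta,L)$ for large $n$.

Take $k=\lfloor cM/(8d)\rfloor$. For $f\in\Theta_k$, call an index *free* if it is at distance at least $d$ from all occupied indices. At most $cM/4$ indices are not free. Moreover $(k+1)|\Theta_{k+1}|\le M|\mathcal N||\Theta_k|$, so
$$|\Theta_{k+1}|\le D\,|\Theta_k|. \tag{17}$$

#### 3.2.2 Proof of the inequality

Fix a procedure. Let $K_i$ be the channel of individual $i$, which depends on $Z_1,\dots,Z_{i-1}$. For each transcript, the uniform mixture $\bar K$ of $K_1,\dots,K_n$ is an $\varepsilon$-channel, so (16) applies to it.

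Let $f\in\Theta_k$, let $j$ be free, and let $f'=f+rg_j$ with $g\in\mathcal N$. Then
$$\frac{d\mathbb P_{f'}}{d\mathbb P_f}=\prod_{i=1}^n(1+u_i),\qquad u_i=\frac{\rho_{rg_j}(Z_i)}{1+\rho_f(Z_i)},$$
where $\rho$ is computed for $K_i$. Under $\mathbb P_f$, the $u_i$ are martingale differences. By (9) and (10),
$$|u_i|\le D\varepsilon hr,\qquad e_i:=\mathbb E_f(u_i^2\mid Z_1,\dots,Z_{i-1})\le r^2I_{K_i}(g_j)+D\varepsilon^2h^2r^3 .$$
Using $\log(1+u)\ge u-u^2/2-|u|^3$ for small $u$, we obtain
$$\log\frac{d\mathbb P_{f'}}{d\mathbb P_f}\ge U_{j,g}-\tfrac12nr^2I_{\bar K}(g_j)-o(\lambda_n),\qquad U_{j,g}=\sum_i\Big(u_i-\frac{u_i^2-e_i}2\Big). \tag{18}$$

The martingale $U_{j,g}$ has variance at most $D\lambda_n$, so $\mathbb P_f(U_{j,g}<-\lambda_n^{2/3})=o(1)$. Let $G_f$ be the event that at most $cM/4$ free indices satisfy $\min_{g\in\mathcal N}U_{j,g}<-\lambda_n^{2/3}$. By Markov's inequality, $\mathbb P_f(G_f)=1-o(1)$.

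Combine (15), (16) and (18). For large $n$, on $G_f$, there are at least $cM/2$ free indices $j$ for which some $g\in\mathcal N$ satisfies
$$\frac{d\mathbb P_{f\pm rg_j}}{d\mathbb P_f}\ge e^{-(1-\eta)\lambda_n}\quad\text{for both signs}.$$
The two functions $f\pm rg_j$ are at distance $2r$, so at least one of them is at distance at least $r$ from $\theta_n$.

Let $E_f=\{\|\theta_n-f\|_\infty<r\}$. Write $f\prec f'$ if $f'\in\Theta_{k+1}$ is obtained by adding one bump to $f\in\Theta_k$. Integrating the last inequality gives
$$\sum_{f':\,f\prec f'}\mathbb P_{f'}(E_f\setminus E_{f'})\ge\frac{cM}2\,e^{-(1-\eta)\lambda_n}\,\mathbb P_f(E_f\cap G_f). \tag{19}$$

For fixed $f'$, the events $E_f\setminus E_{f'}$ with $f\prec f'$ are disjoint. Indeed, if $f_1\ne f_2$ both precede $f'$, then at each point $f'$ agrees with $f_1$ or with $f_2$. Hence $E_{f_1}\cap E_{f_2}\subset E_{f'}$.

The sum over $f\in\Theta_k$ of the left side of (19) is therefore at most $|\Theta_{k+1}|$. By (15) and (17),
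$$\frac1{|\Theta_k|}\sum_{f\in\Theta_k}\mathbb P_f(E_f)\le\frac{D\,e^{(1-\eta)\lambda_n}}M+o(1)=o(1).$$
Thus $R_n(\theta_n)\ge w(1-\eta)(1-o(1))$, uniformly over procedures. This proves (8). □

### 3.3 Proofs of lemmas

#### 3.3.1 Proof of Lemma 2

When $f=0$, the output $z$ of the scrambled channel has density $\bar q$ and is independent of the grid and the signs. The score of this channel is $\sum_P\zeta_PS_{g1_P}(z)$, where $\zeta_P$ is the sign of the piece $P$. Hence
$$I_{K^{Ah}}(g)=\mathbb E\sum_PI_K(g1_P)\ge I_a(g,g).$$

The piece $P(a)$ has the law of $P_u=[a-Ahu,\ a+Ah(1-u))$, with $u$ uniform on $[0,1]$. Take a smooth probability density $\omega$, compactly supported in $(0,1)$, with $\int\omega^2\le1/(1-\eta)$. Put
$$\chi(t)=\int\omega(u)1_{\{-u\le t<1-u\}}\,du,\qquad\chi_a(x)=\chi\Big(\frac{x-a}{Ah}\Big).$$
The function $\chi$ is smooth, is supported in $(-1,1)$, and equals $1$ near $0$. Since $S_{\chi_ag}=\int\omega(u)S_{g1_{P_u}}du$, the Cauchy–Schwarz inequality gives $I_K(\chi_ag)\le I_a(g,g)/(1-\eta)$. For large $A$, the bound on $[\chi_ag]$ follows from Lemma 1(c) by rescaling. □

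#### 3.3.2 Proof of Lemma 3

We build a channel for the scale $h'$ by sending each design point into a nearby covered block.

Fix an auxiliary $\eta\in(0,1/2)$ and put $A=A_0(\eta,1)$. Take $R\ge4A/\eta$, large enough that $[0,R]$ supports a translate of a fixed element of $\mathcal G$. Let $K$ be the given channel. It covers at least one block, so $\gamma\le C\varepsilon^2$ by (9). Let $\omega_\mu$ be the modulus of continuity of $\mu$ at distance $c+3Rh_0$.

Put $h''=(1-\eta)h'$. Cut $\mathbb R$ into cells of length $Rh''$ along a uniformly shifted grid. Let $\Pi$ map each cell, affinely and increasingly, onto the covered block nearest to its midpoint. The uncovered part of $[0,1]$ has length at most $c+Rh$, so $|\Pi(x)-x|\le c+3Rh$ on $[0,1]$. Let $K'$ be the $\varepsilon$-channel that publishes the grid and applies $K$ to $(\Pi(x),y)$.

*The output density.* Fix the grid. Each covered block contains at least $h/h''-2$ whole cells, and these are mapped onto it. On such a block, the density of $\Pi(X)$ is therefore at least $(1-2h)(\mu-\omega_\mu)$. So the total variation distance between the laws of $\Pi(X)$ and $X$ is at most $C(c+Rh+\omega_\mu)$. If $c$ and $h_0$ are small enough, the output density of $K'$ at $f=0$ is then at most $\bar q/(1-\eta)$. We also take them so small that $4A\omega_\mu\le\eta$.

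*Its derivative.* Let $g\in\mathcal G_{h''}$ satisfy $\|g\|_\infty=1$ and be supported in an interval of length $4Ah''$. With probability at least $1-\eta$, this interval lies in one cell. Let $\Pi_0$ be the affine map used on that cell. Then $g^\circ=g\circ\Pi_0^{-1}$ belongs to $\mathcal G_h$ and is supported in a covered block. The derivative of the output density in the direction $g$ is
$$\frac{h''}h\,\bar q(z)\Big(S_{g^\circ}(z)+\int g^\circ\,\psi_z\,(\mu\circ\Pi_0^{-1}-\mu)\Big).$$
By (9), the last integral is at most $4Ah\kappa\omega_\mu\le\eta\kappa h$ in absolute value. Hence
$$I_{K'}(g)\ge(1-\eta)^2\,h''^2\,(\sqrt\gamma-\eta\kappa)_+^2. \tag{20}$$

*Conclusion.* Let $g\in\mathcal G_{h'}$ be arbitrary. Multiplying it by a number of modulus at most one, we may suppose that $\|g\|_\infty=g(a)=1$ for some $a$. Apply Lemma 2 to $K'$ at scale $h'$, and then apply (20) to $\chi_ag$. The scrambled channel $(K')^{Ah'}$ thus shows that
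$$\Gamma_{h'}(\varepsilon)\ge(1-\eta)^5(\sqrt\gamma-\eta\kappa)_+^2\ge\gamma-C\eta\varepsilon^2 .$$
It remains to choose $\eta$ with $C\eta\le\eta'$. □

### 3.4 Proofs of Proposition 1 and Theorem 2

#### 3.4.1 Existence of the limit

By (9), $\Gamma_h\le C\varepsilon^2$ for small $h$. For every $\gamma<\Gamma_h$, some channel $\gamma$-covers all the blocks. Lemma 3 therefore gives
$$\Gamma_h(\varepsilon)\le\liminf_{h'\to0}\Gamma_{h'}(\varepsilon)+\eta'\varepsilon^2\qquad(h\le h_0,\ \varepsilon\le\varepsilon_0). \tag{21}$$
Since $\eta'$ is arbitrary, the limit $\Gamma(\varepsilon)$ exists.

#### 3.4.2 Proof of Theorem 2(ii)

*Lower bounds.* Bound the supremum in $N(g)$ from below by the average over independent signs on the intervals of a grid of mesh $d$. This gives
$$N(g)\ge\mathbb E\sum_P\Big(\int_Pg\Big)^2, \tag{22}$$
where $P$ runs over the pieces of a uniformly shifted grid of mesh $d$. By Lemma 1(b), every $g\in\mathcal G$ satisfies $|g|\ge\frac12\sup|g|\ge\frac12$ on an interval of some fixed length $d_0$. Taking $d=d_0/2$ shows that $V_\beta>0$.

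Let $\beta\le1$. Every $g\in\mathcal G$ satisfies $g(t)\ge1-|t|^\beta$. Hence $W_\beta$ is attained at $(1-|t|^\beta)_+$, which gives its value. In (22), keep only the piece containing $0$ and use Jensen's inequality:
$$\sqrt{N(g)}\ge\int g(t)(1-|t|/d)_+\,dt\ge d-\frac{2d^{\beta+1}}{(\beta+1)(\beta+2)} .$$
For $d=(1+\beta/2)^{1/\beta}\ge3/2$, the right side equals $d\beta/(\beta+1)\ge\frac34\sqrt{W_\beta}$.

*The strict inequality.* Write $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. Plancherel's identity gives $N(g)\le\sup|\hat g|^2$ on $\mathcal G$. By truncation, using Lemma 1(c), and by rescaling,
$$\sqrt{V_\beta}\le\sup|\hat g|\;[g]^{1/\beta}\,g(0)^{-1-1/\beta} \tag{23}$$
for every bounded integrable $g$ with $g(0)>0$ and $[g]<\infty$.

Put $W=\sqrt{W_\beta}$. A minimizing sequence for $W_\beta$ is uniformly bounded, by the property of $d_0$. By the Arzelà–Ascoli theorem and Fatou's lemma, there is a bounded $g_*$ with $[g_*]\le1$, $g_*(0)=1$ and $\|g_*\|_1\le W$. We have $|\hat g_*(\omega)|<W$ for $\omega\ne0$, and $\hat g_*$ vanishes at infinity. If also $|\hat g_*(0)|<W$, then (23) gives $V_\beta<W_\beta$.

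Otherwise $g_*\ge0$ and $\hat g_*(0)=W$. For $d\ge1$ and $u>0$, consider $g=g_*-u\,d^{-1}\varphi(\cdot/d)$, so that $\hat g=\hat g_*-ue^{-d^2\omega^2/2}$. On a neighbourhood of $0$ we have $e^{-d^2\omega^2/2}\operatorname{Re}\hat g_*\ge3W/4$, and hence $|\hat g|^2\le W^2-\frac32uW+u^2$. Outside this neighbourhood, $\sup|\hat g_*|<W$. Thus, for fixed $d$ and small $u$,
$$\sup|\hat g|\le W-u/2,\qquad[g]\le1+Cu/d,\qquad g(0)\ge1-u/d .$$
Taking $d$ large and then $u$ small in (23) gives $V_\beta<W_\beta$. □

#### 3.4.3 Proof of Theorem 2(i)

*Upper bound.* Fix $g\in\mathcal G$ and $T>0$. Choose $x_h$ tending to a minimum point of $\mu$, in such a way that the functions $g((x-x_h)/h-a)$, $0\le a\le T$, are supported in $[0,1]$. For any channel, their scores are
$$h\int(\mu\psi_z)\big(x_h+h(a+t)\big)g(t)\,dt .$$
On the relevant set, $|\mu\psi_z|\le(\mu_0+o(1))\kappa/\sqrt{2\pi}$ by (9). Average the squared scores over $a$, let $h\to0$, and then let $T\to\infty$. This gives $\Gamma\le\kappa^2\mu_0^2N(g)/(2\pi)$.

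*Lower bound.* We prove a more general inequality. For any partition of $[0,1]$ into intervals $F_1,\dots,F_k$ with masses $p_l=\int_{F_l}\mu$,
$$\Gamma\ge\frac{V_\beta}\pi\,\frac{\kappa^2}{2k+\kappa}\,\min_l\frac{(\inf_{F_l}\mu)^2}{1+\kappa p_l/2}. \tag{24}$$
The case $k=1$ is the required bound, since $\tau=\kappa/(2+\kappa)$.

Fix a small $\eta'>0$ and take $R$ from Lemma 3. Consider the stationary processes $G$ that are finite mixtures of uniformly shifted periodic functions bounded by $1$. Periodizing a nearly optimal $s$ in the definition of $N(g)$ shows that $\sup_G\mathbb E(\int Gg)^2\ge N(g)$ for $g\in\mathcal G$.

This expectation is affine in the law of $G$. It is convex and continuous in $g$ on the compact convex set of those $g\in\mathcal G$ that are supported in $[-R,R]$. Under these conditions, the minimax theorem of Fan (1953) allows us to exchange the supremum and the minimum. So there is a single $G$ with
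$$\mathbb E\Big(\int Gg\Big)^2\ge V_\beta-\eta'$$
on that set. By stationarity and homogeneity, the same bound holds whenever $[g]\le1$, $\sup|g|\ge1$ and $g$ is supported in an interval of length $R$.

Let $K$ publish $G$ and a symbol $(l,v)\in\{1,\dots,k\}\times\{\pm1\}$, drawn with probability
$$\frac1{2k+\kappa}\Big(1+\kappa1_{F_l}(x)\,\frac{1+vG(x/h)\operatorname{sign}y}2\Big).$$
This randomized response is an $\varepsilon$-channel. For $g$ supported in $F_l$, a direct computation gives
$$I_K(g)=\frac{\kappa^2}{\pi(2k+\kappa)(1+\kappa p_l/2)}\;\mathbb E\Big(\int G(x/h)g(x)\mu(x)\,dx\Big)^2 .$$
At most $2k$ blocks are not contained in a single $F_l$. For small $h$, the uniform continuity of $\mu$ shows that all the other blocks are $\gamma$-covered, where $\gamma$ is the right side of (24) with $V_\beta-2\eta'$ in place of $V_\beta$. Lemma 3 now gives (24), on letting $\eta'\to0$. □

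#### 3.4.4 End of the proof of Proposition 1

The bounds on $\Gamma/\varepsilon^2$ follow from Theorem 2. Together with (21), they give $\Gamma_h/\Gamma\le1+o(1)$ uniformly. It remains to bound this ratio from below.

When $k=1$, the scale $h$ in the preceding proof can be chosen independently of $\varepsilon$. Hence
$$\Gamma_{h'}(\varepsilon)\ge(1-o(1))\,\frac2\pi\tau^2\mu_0^2V_\beta$$
as $h'\to0$, uniformly in $\varepsilon\le\varepsilon_0$. Given $\eta>0$, the upper bound of Theorem 2(i) then provides $\varepsilon_1>0$ such that $\Gamma_{h'}/\Gamma\ge1-\eta$ on $(0,\varepsilon_1]$ for small $h'$.

Next let $\varepsilon'\le\varepsilon$ and $t=(e^{\varepsilon'}-1)/\kappa$. If $q$ is an $\varepsilon$-channel, then $tq+(1-t)\bar q$ is an $\varepsilon'$-channel, because $b_z\le1$. Its information is $t^2$ times that of $q$. Therefore $\Gamma(\varepsilon')\ge t^2\Gamma(\varepsilon)$, while trivially $\Gamma_{h'}(\varepsilon)\ge\Gamma_{h'}(\varepsilon')$. Convergence on a fine finite grid of values $\varepsilon'$ now gives the uniform lower bound on $[\varepsilon_1,\varepsilon_0]$. □

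### 3.5 Proof of Theorem 3

Put $d=10^{-4}$. Take smooth densities $\mu^{(1)}$ and $\mu^{(2)}$, both with minimum $1/2$, such that $\mu^{(1)}=1/2$ on $F=[0,1-d]$ and $\mu^{(2)}\ge1$ on $[d,1]$. Denote their constants by $\Gamma^{(1)}$ and $\Gamma^{(2)}$. Since $\varepsilon\ge5$, we have $\kappa>147$.

*The density $\mu^{(2)}$.* Divide $[d,1]$ into $\lceil\kappa/6\rceil$ intervals of equal mass. Divide $[0,d]$, whose mass is at most $d$, into $\lceil\kappa/200\rceil$ intervals of equal mass. The minimum in (24) is then at least $1/4.04$, and $2k+\kappa\le1.371\,\kappa$. Hence
$$\Gamma^{(2)}\ge0.0574\,\kappa V_\beta .$$

*The density $\mu^{(1)}$.* Let $K$ be any $\varepsilon$-channel. Write $\mathbb E$ for integration against $\bar q\,d\nu$, and put $dP_0=\mu^{(1)}(x)\varphi(y)\,dx\,dy$. Average the information over the functions $(1-|(x-a)/h|^\beta)_+$ with $h\le a\le1-d-h$. Young's convolution inequality gives
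$$h^{-2}\inf_{g\in\mathcal G_h}I_K(g)\le\frac{W_\beta}{4(1-d-2h)}\,\mathbb E\int_F\psi_z^2\,dx . \tag{25}$$
Bounding one factor $|\psi_z|$ by (9) and the other by $\int(\ell_z-b_z)|y|\varphi(y)\,dy$, we get
$$\int_F\psi_z^2\,dx\le\frac{2\kappa}{\sqrt{2\pi}}\int b_z|y|1_F(x)\,(\ell_z-b_z)\,dP_0 . \tag{26}$$

For $0\le b<1$, the inequality between the arithmetic and geometric means gives
$$b|y|1_F(x)\le\frac{0.16}{1-b}+\vartheta(x,y),\qquad\vartheta=\big(|y|-0.8|y|^{1/2}\big)1_F-0.16\cdot1_{F^c}.$$
We have $\int|y|\varphi<0.8$ and $\int|y|^{1/2}\varphi>0.82$, and $F$ has mass at most $1/2$. Hence $\int\vartheta\,dP_0\le0$.

Also $\int(\ell_z-b_z)\,dP_0=1-b_z$, and $\mathbb E(\ell_z(x,y)-b_z)=1-\mathbb Eb_z$ for every $(x,y)$. Outputs with $b_z=1$ contribute nothing. The expectation of the integral on the right of (26) is therefore at most
$$0.16+(1-\mathbb Eb_z)\int\vartheta\,dP_0\le0.16 .$$
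Insert this in (25) and use $W_\beta\le\frac{16}9V_\beta$:
$$\Gamma^{(1)}\le\frac{0.08}{(1-d)\sqrt{2\pi}}\cdot\frac{16}9\,\kappa V_\beta<0.0568\,\kappa V_\beta<\Gamma^{(2)}.\qquad\square$$

## 4 Appendix

*Proof of Lemma 1.* (a) Let $P$ be the Taylor polynomial of $g$ of degree $m$ at a point of the union. On the union, $|g-P|\le C[g]d^\beta$. Using every second interval, we find $m+1$ points, at mutual distance at least $d$, where $|P|\le t+C[g]d^\beta$. Lagrange interpolation gives the claim.

(b) Each point $x$ of the interval lies in a subinterval of length $1$. On this subinterval, the Taylor polynomial at $x$ is bounded by $H+C$. Its coefficients are therefore at most $CH$, which bounds the derivatives of $g$ at $x$. The bound on increments follows from the bound on $g'$ if $m\ge1$, and from $[g]\le1$ if $m=0$.

(c) Put $\chi_A=\chi(\cdot/A)$ and expand $(\chi_Ag)^{(m)}$ by Leibniz's formula. By (b), each term $\chi_A^{(i)}g^{(m-i)}$ with $i\ge1$ is bounded and Lipschitz, with constants $C_\chi H/A$. It is thus $\alpha$-Hölder with a constant of the same order. For the remaining term we may suppose that $y\in[-A,A]$, and then
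$$\begin{aligned}
|\chi_Ag^{(m)}(x)-\chi_Ag^{(m)}(y)|&\le|g^{(m)}(x)-g^{(m)}(y)|+CH|\chi_A(x)-\chi_A(y)|\\
&\le(1+C_\chi HA^{-\alpha})|x-y|^\alpha .\qquad\square
\end{aligned}$$
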